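# Streaming Under Prediction Mismatch: A Three-Quarters Law for Model-Driven Lossless Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic coding turns a predictive model into a compressor that streams: each token can be decoded shortly after it is encoded, at almost no cost in length. It fails if the two ends compute slightly different predictions. PMATIC repairs this by making them agree on rounded probabilities. We ask what *any* streaming replacement for arithmetic coding must pay to tolerate logit errors of size $\varepsilon$ with a delay of $d$ tokens. For predictions bounded away from certainty and $\mathrm{polylog}(1/\varepsilon)\le d\le 1/\varepsilon$, the answer is $\varepsilon^{3/4}d^{-1/4}$ bits per token, up to logarithmic factors. The upper bound comes from a new code that calls the model once per token and lets the two ends drift apart between occasional synchronizations. It improves on the roughly $\varepsilon^{1/2}$ guarantee of PMATIC, and on the loss $\varepsilon^{2/3}$ that we show to be unavoidable when probabilities are matched bit by bit.

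## 1 Introduction

### 1.1 Model-Driven Compression and Delay

A model-driven compressor passes the next-token predictions of a model to an entropy coder. With a large language model and an arithmetic coder, this gives very strong compression [Delétang et al. (2024)]. Arithmetic coding suits the task because it needs one prediction per token and writes its output as it goes.

Streaming is nearly free when the probabilities are known exactly. Shayevitz et al. (2014) show that for a memoryless source, requiring each symbol to be decodable $d$ steps later costs an amount exponentially small in $d$.

### 1.2 Prediction Mismatch and Probability Matching

Neural networks often return slightly different logits on different machines. Adler & Tang (2026a) model this as an error of at most $\varepsilon$ in each logit, and propose PMATIC as a substitute for the arithmetic coder. It spells each token as a bitstring, rounds the probability of each bit, and sends helper bits so that both ends round alike. Their analysis gives a loss of $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ per token bit. Adler & Tang (2026b) improve its performance by optimizing the bins and the helper probability. Hu & Tang (2026) tolerate much larger errors at a cost of a few bits per token.

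An older line of work treats a single message under uncertain priors [Juba et al. (2011), Braverman & Juba (2019)]. Applied to blocks of $d$ tokens from a fixed alphabet, the hashing scheme of Juba et al. loses $O(\varepsilon+(\log d)/d)$ per token, with exponentially many model calls.

A loss close to linear in $\varepsilon$ is therefore possible if the decoder waits about $1/\varepsilon$ tokens. Is the wait necessary? If we cannot wait, is matching probabilities the best we can do? To our knowledge, neither question has been considered.

### 1.3 Contributions

We show that the wait is necessary, and that matching probabilities is not optimal.

- *A barrier:* Matching probabilities bit by bit loses $\Omega(\varepsilon^{2/3})$ per token (Proposition 1).
- *An algorithm:* Lazily Synchronized Interval Coding (LASIC) loses $\varepsilon+\varepsilon^{3/4}d^{-1/4}$ per token, up to logarithmic factors. It works for any alphabet and never decodes incorrectly (Theorems 1 and 2).
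- *A matching lower bound:* Every code with delay $d\le1/\varepsilon$ loses $\Omega(\varepsilon^{3/4}d^{-1/4})$ per token, whatever its memory or running time (Theorem 3).

Mismatch thus replaces the exponential benefit of delay by a fourth root. LASIC is designed to establish this rate, and its constants are far too large for practical use.

Several tools are borrowed. Longforms and helper information come from PMATIC, and dithered rounding from Roberts (1962). Rounding partial sums along a dyadic tree follows the counter of Dwork et al. (2010). Our encoder works backwards, as in asymmetric numeral systems [Duda (2013)], and relies on coalescence, as in coupling from the past [Propp & Wilson (1996)]. Lehmann et al. (2025) also use prefixes of a bitstream as seeds. Matchings that change little when their vertex sets change are known from history-independent data structures [Blelloch & Golovin (2007), Berger et al. (2022), Li et al. (2024)], and Lemma 2 is a variant of those results. Escapes, and the description of a delay-limited code by its outputs $d$ steps ahead, appear in Shayevitz et al. (2014).

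## 2 Problem Statement

The input consists of tokens $x(1),x(2),\dots$ from a finite alphabet $\mathcal A$, with prefixes $\mathbf x^i$. For token $i$, the encoder and decoder compute logit vectors $\mathbf u(i)$ and $\mathbf v(i)$ satisfying
$$\|\mathbf u(i)-\mathbf v(i)\|_\infty\le\varepsilon,\qquad 0<\varepsilon\le 1/4. \tag{1}$$
Let $p(\mathbf x^n)=\prod_{i\le n}\mathrm{softmax}(\mathbf u(i))_{x(i)}$. Both ends may use a public random seed, independent of the input and of the encoder's logits. We write $\preceq$ for the prefix order and $\log$ for the base-2 logarithm. All maps are measurable.

**Definition 1.** An *$(\varepsilon,d)$-streaming code* has the following properties for every seed and every input.

1. After $i$ tokens the encoder has written a bitstring $Y_i$, determined by $\mathbf x^i$ and $\mathbf u(1),\dots,\mathbf u(i)$. Moreover $Y_i\preceq Y_{i+1}$.
2. Given any infinite extension of $Y_{i+d}$ and any $\mathbf v(1),\dots,\mathbf v(i+d)$ satisfying (1), the decoder returns $\mathbf x^i$ as its first $i$ tokens.

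The *loss* on $\mathbf x^n$ is $|Y_n|-\log(1/p(\mathbf x^n))$.

Giving the decoder $d$ future predictions only strengthens the lower bound. Our own decoder uses $\mathbf v(i)$ only after it has output $x(i-1)$.

As in PMATIC, each token is spelled as a *longform* of $\ell=\lceil\log|\mathcal A|\rceil$ *token bits*. Let $p_t$ and $q_t$ be the encoder's and decoder's conditional distributions for token bit $t$. Their log-odds are differences of two log-sum-exp terms, so they differ by at most $2\varepsilon$ [Adler & Tang (2026b), Proposition 1]. If the bit is forced by the earlier ones, then $p_t=q_t$.

**Definition 2.** Fix an integer $g\ge4$. An input, or a block of token bits, is *$g$-live* if every $g$ consecutive token bits in it include one with $p_t(1)\in[1/g,1-1/g]$.

Some such condition is needed even without mismatch. If $Y_i=Y_{i+d+1}$, a different value of token $i+1$ could not be communicated. So every streaming code spends at least one bit per $d+1$ tokens, however predictable they are.

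We put $\Lambda=g\ell\log(1/\varepsilon)$, and $\tilde O$ hides fixed powers of $\Lambda$.

### 2.1 The Limit of Probability Matching

Both lower bounds use the following version of a standard isoperimetric argument. Here $e_i$ is the $i$th coordinate vector.

**Lemma 1.** *Let the points of $\Omega\subseteq[0,1]^n$ be labelled so that points within $L_\infty$ distance $\varepsilon$ have equal labels. Let $V_i$ be the volume of the set of $\theta$ for which $\theta$ and $\theta+re_i$ lie in $\Omega$ and have different labels. Then*
$$\sum_i V_i\le\frac r\varepsilon\,\bigl(1-\mathrm{vol}\,\Omega\bigr).$$

*Proof.* Let $f=\min\{1,(2/\varepsilon)\,\mathrm{dist}_\infty(\cdot,\Omega)\}$. Almost everywhere $\|\nabla f\|_1\le2/\varepsilon$. Also $\nabla f=0$ almost everywhere on $\Omega$, where $f$ attains its minimum.

The open $\varepsilon/2$-neighborhoods of the label classes are disjoint. Hence a segment joining different labels contains a point with $f=1$, which gives $\int_0^r|\partial_if(\theta+se_i)|\,ds\ge2$. Integrating over $\theta$ yields $2V_i\le r\int_{[0,1]^n}|\partial_if|$. Now sum over $i$. ∎

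Consider a binary token with logits $(0,\theta)$, where $\theta$ is uniform on $[0,1]$, and let $p_\theta=e^\theta/(1+e^\theta)$. A *bitwise matching rule* sends a helper symbol $h(\theta)$, coded under a fixed distribution $\nu$. It then codes the token under a probability $\hat p(\theta)$, which every decoder obeying (1) can recover from the helper. Its loss is
$$\mathbb E\bigl[-\log\nu(h(\theta))+d_{\mathrm{KL}}(p_\theta\|\hat p(\theta))\bigr].$$
This covers PMATIC with any fixed bins, representatives and helper probability.

**Proposition 1.** *Every bitwise matching rule has loss $\Omega(\varepsilon^{2/3})$.*

*Proof.* Let $R>0$ bound the loss and put $r=100\sqrt R$. We may assume $r\le1/4$. Let $\Omega$ be the set on which the helper is a fixed $\nu$-likeliest symbol, and label it by $\hat p$. Points of $\Omega$ within distance $\varepsilon$ have equal labels. Every other helper costs at least one bit, so $1-\mathrm{vol}\,\Omega\le R$.

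Pinsker's inequality gives $\mathbb E(p_\theta-\hat p(\theta))^2\le R$. Since $p_{\theta+r}-p_\theta\ge r/6$, equal labels at $\theta$ and $\theta+r$ force an error of at least $r/12$ at one of the two points. Therefore $V_1\ge 3/4-2R-288R/r^2\ge1/2$. Lemma 1 gives $1/2\le100R^{3/2}/\varepsilon$. ∎

## 3 The LASIC Algorithm

LASIC handles token bits in blocks of length $b$, one block per *stage*. Between stages the decoder holds an *address* $a\in\{0,\dots,s-1\}$, which stores the unspent part of the bits read so far. The two ends agree on $a$ exactly, but on the *size* $s$ only approximately.

The exponent arises as follows. The error in $\ln s$ grows by about $\eta=b\varepsilon$ per stage, and an error $\rho$ spoils a stage with probability about $\rho$. Rounding $\ln s$ to a grid of mesh $r$ removes the error at a cost of about $r^2+\rho/r$. Doing so once every $1/r$ stages gives $\rho\approx\eta/r$ and a cost of $r^3+\eta/r$ per stage. This is of order $\eta^{3/4}$ at $r=\eta^{1/4}$.

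We use the following parameters and notation.

- Both ends clip next-bit probabilities to $[\varepsilon,1-\varepsilon]$. This costs $O(\varepsilon)$ per token bit and preserves the log-odds bound. In particular, $|\ln(q_t(\beta)/p_t(\beta))|\le2\varepsilon$ for $\beta\in\{0,1\}$.
- $N=2\lceil\varepsilon^{-8}\rceil$, $m=g\lceil g\ln(16N)\rceil$ and $D=\lceil2\cdot10^4\ln(1/\varepsilon)\rceil$.
- $\eta=b\varepsilon$, $r=\eta^{1/4}$, $T=\lceil r^{-1}\ln(1/\varepsilon)\rceil$ and $\rho=3\eta T=\tilde O(r^3)$.
- We require $b\ge2m$ and $\eta\le\Lambda^{-C_0}$. The absolute constant $C_0$ is chosen so that every quantity of size $\tilde O(r)$ below is sufficiently small.
- A *rounding* of mesh $\lambda$ is $[z]_\lambda=\lambda(\lfloor z/\lambda+\omega\rfloor-\omega+1/2)$, with its own public dither $\omega$ uniform on $[0,1)$. The error $[z]_\lambda-z$ is uniform on $(-\lambda/2,\lambda/2]$. The rounding is *ambiguous at radius $\gamma$* if it is not constant on $[z-\gamma,z+\gamma]$. This has probability at most $2\gamma/\lambda$.
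- A *cell* of depth $j$ is a pair $(a,y)$ with $y\in\{0,1\}^j$. We identify it with the interval $a+0.y+[0,2^{-j})$.
- Every pair of a cell and an integer has a public, independent, uniform weight, with ties broken in a fixed order. The *greedy matching* of finite sets $A$ and $B$ scans $A\times B$ by increasing weight and accepts each edge whose endpoints are both free.

Each stage has an independent seed. Its *coarse* part consists of the dithers, a coin that makes the stage a *reset stage* with probability $r$, and the uniform variables used for the draws in Step 3 below. Its *fine* part consists of the weights, a uniform *flag* of $\lceil\log(1/\varepsilon)\rceil$ bits, and independent uniform hash values $h_t(\text{cell})\in[0,1)$.

### 3.1 The LASIC Decoder

If the unread bits start with the flag, the decoder reads an escape, described in Section 3.2. Otherwise it decodes a block $x_1,\dots,x_b$ from its state $(a,s)$ and the unread bits $y_1y_2\cdots$, by running Steps 1–4 together for $t=1,\dots,b$.

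We write the steps with $p_t$ because the encoder will evaluate the same formulas. The decoder substitutes $q_t$ and its own size. Put $w_t=\prod_{j\le t}p_j(x_j)$.

**Step 1: Rounded predictions.** For $t\le2m$, let $\hat p_t$ be the distribution obtained by rounding the log-odds of $p_t$ with mesh $1/(10m)$. For $0\le t\le m$, put $\hat M_t=(N/2)\prod_{j\le t}\hat p_j(x_j)$.

**Step 2: Reading schedule.** The binary expansion of $t$ splits $\{1,\dots,t\}$ into at most $1+\log b$ dyadic intervals $I$. Using one dither per dyadic interval, put $L_0=0$ and
$$\Sigma_t=\sum_I\Bigl[-\sum_{j\in I}\log p_j(x_j)\Bigr]_1,\qquad L_t=\max\{L_{t-1},\lfloor\Sigma_t-\log b\rfloor-4\}.$$

**Step 3: Masses and resets.** Put $M_0=s$ and $M_t=M_{t-1}\pi_t(x_t)$, where $\pi_t=p_t$ except at *attempts*. In a reset stage, an attempt is made at each $t\in(m,2m]$ with $\min_\beta\hat p_t(\beta)\ge1/(2g)$, until one succeeds. An attempt draws $c_t\sim\hat p_t$ from the seed and sets
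$$\pi_t(1-c_t)=\frac{\exp\bigl([\ln(M_{t-1}\,p_t(1-c_t))]_r\bigr)}{M_{t-1}},\qquad\pi_t(c_t)=1-\pi_t(1-c_t).$$
It *succeeds* if $x_t\ne c_t$. In that case $M_t$ is determined by the outcome of the rounding.

**Step 4: Choosing the bit.** If $a<N/2$, the first $m$ bits are found by arithmetic decoding of $a+0.y_1y_2\cdots$ inside $[0,N/2)$, using $\hat p_1,\dots,\hat p_m$. Input is read only until the current cell lies in one of the two subintervals.

Every other bit is found by hashing. The decoder sets $x_t=1$ exactly when $h_t(a,y_1\cdots y_{L_{t-1}})<\sigma_t(1)$, where
$$\sigma_t(\beta)=\frac{M_{t-1}p_t(\beta)-\hat M_{t-1}\hat p_t(\beta)}{M_{t-1}-\hat M_{t-1}}\quad(t\le m),\qquad\sigma_t=\pi_t\quad(t>m).$$

**Step 5: The new state.** Once the block is known, put
$$L=\lceil\log N-[\log M_b]_1\rceil+1,\qquad s^{\mathrm{new}}=\lfloor2^LM_b\rfloor.$$
Let $J\subseteq[0,N/2)$ be the half-open arithmetic coding interval of $x_1,\dots,x_m$. It has length $\hat M_m$. A point *passes test $t$ at level $\sigma$* if $h_t$ of its depth-$L_{t-1}$ cell is below $\sigma$ (when $x_t=1$) or at least $1-\sigma$ (when $x_t=0$). Using the levels $\sigma_t(x_t)$, define
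$$G=\{\text{points of }J\text{ passing tests }m+1,\dots,b\}\ \cup\ \{\text{points of }[N/2,s)\text{ passing tests }1,\dots,b\}.$$
This set depends only on predictions that have already been computed. Let $A$ be the set of depth-$L$ cells contained in $G$, and let $B=\{0,\dots,s^{\mathrm{new}}-1\}$. The decoder consumes $L$ bits in total. Its new address is the partner of $(a,y_1\cdots y_L)$ in the greedy matching of $A$ and $B$.

We record some estimates for a live block with $s\in[N,8N]$. Rounding changes $\ln p_t(\beta)$ by at most $1/(20m)$. At an attempt $\min_\beta p_t(\beta)\ge1/(4g)$, so $\pi_t/p_t=1+O(gr)$. Liveness gives $w_m\le(1-1/g)^{m/g}$. Hence
$$\frac1{17}\le\frac{\hat M_t}{M_t}\le0.6\ \ (t\le m),\qquad\frac12\le\frac{M_t}{sw_t}\le2,\qquad w_m\le\frac1{16N}.\tag{2}$$
The bound $0.6$ holds for either value of $x_t$ and for any size at least $Ne^{-\rho}$. So $\sigma_t$ is a probability distribution at both ends. Since $|\Sigma_t+\log w_t|\le\log b$, the definitions and (2) also give
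$$2^{L_t}w_t\ge\frac1{32b^2},\quad N\le s^{\mathrm{new}}\le8N,\quad|L+\log w_b|\le4,\quad L\ge\max\{L_b,\log N\}.\tag{3}$$

### 3.2 The LASIC Encoder

**Sizes.** Put $s_0=N$. If block $k$ is live, the encoder evaluates the formulas above with $s=s_{k-1}$ and sets $s_k=s^{\mathrm{new}}$. Otherwise it sets $s_k=N$. The sizes do not depend on the fine seeds.

A failed attempt amplifies the relative error in the mass. To account for this, let
$$\Gamma=\prod_{\text{failed attempts }t}\frac1{\hat p_t(x_t)},\qquad\tau=\rho\,\Gamma .$$
A stage is *regular* if its block is live, $m\tau\le10^{-3}$, and, in the case of a reset stage, some attempt succeeds. In particular, every non-reset stage with a live block is regular.

Ambiguity is judged at radius $2\varepsilon$ in Step 1, at radius $3\varepsilon|I|$ in Step 2, and at radius $50\tau$ in Steps 3 and 5.

**Brackets.** In a regular stage, define $G^\pm$ like $G$, but replace $s$ by $\lfloor se^{\pm\rho}\rfloor$ and use the levels
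$$\min\{1,\sigma_t(x_t)e^{\pm\gamma_t}\},\qquad\gamma_t=50\tau\ \ (t\le2m),\qquad\gamma_t=2\varepsilon\ \ (t>2m).$$
Let $A^\pm$ be the set of depth-$L$ cells contained in $G^\pm$, and let $B^\pm=\{0,\dots,\lfloor s_ke^{\pm\rho}\rfloor-1\}$. An edge is *firm* if it belongs to the greedy matchings of both $(A^+,B^-)$ and $(A^-,B^+)$.

**Addresses.** If stage $k$ is regular and a firm edge joins the integer $a$ to a cell $(\tilde a,y)$, put $\psi_k(a)=\tilde a$. In all other cases put $\psi_k(a)=0$. After seeing block $k+D$, the encoder computes
$$a_k=\psi_{k+1}\circ\cdots\circ\psi_{k+D}(0).$$

**Output.** The encoder then writes $y$ for stage $k$ if all of the following hold.

- **(E1)** $k>1$, the stage is regular, and none of its roundings is ambiguous.
- **(E2)** Either $k\le T$, or one of the stages $k-T+1,\dots,k$ is a reset stage.
- **(E3)** A firm edge joins $a_k$ to a cell $(a_{k-1},y)$.
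- **(E4)** This $y$ does not start with the flag.

Otherwise it writes an *escape*, consisting of the flag, the pair $(a_k,s_k)$ in $O(\log N)$ bits, and a stand-alone description of the block.

To form the description, the encoder evaluates a non-reset stage with size $N$ and a separate seed. It writes a self-delimiting list of the ambiguous roundings and their outcomes, followed by any cell of $A^-$. If the block is not live or $A^-$ is empty, it writes the $b$ token bits directly. One extra bit says which form is used.

## 4 Analysis

We need one fact about greedy matchings, proved in Appendix A.

**Lemma 2.** *Fix finite sets $A^-\subseteq A^+$ and $B^-\subseteq B^+$, and let $\kappa=|A^+\setminus A^-|+|B^+\setminus B^-|$.*

1. *A firm edge belongs to the greedy matching of every $(A,B)$ with $A^-\subseteq A\subseteq A^+$ and $B^-\subseteq B\subseteq B^+$.*
2. *If $|A^+|\ge|B^-|$, a fixed element of $B^-$ lies on no firm edge with probability at most $\kappa(1+\ln|B^-|)/|B^-|$.*

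### 4.1 Correctness

Primes denote the decoder's quantities, evaluated along the true block.

**Lemma 3.** *Consider a regular stage in which $|\ln(s'/s)|\le\rho$ and the decoder is told the outcomes of any ambiguous roundings. Then $A^-\subseteq A'\subseteq A^+$. On a cell of $A^-$, the decoder outputs the true block and consumes exactly $L$ bits. The new error in log-size is at most $3\eta$ in a reset stage, and at most $|\ln(s'/s)|+3\eta$ otherwise.*

*Proof.* The arguments rounded in Steps 1 and 2 differ between the two ends by at most their radii. So the ends agree on $\hat p_t$, $\hat M_t$, $J$, $L_t$, the attempts and the draws.

Let $\delta_t=|M'_t/M_t-1|$, so that $\delta_0\le2\rho$. As long as the roundings of Step 3 agree, there are three cases.

- At an ordinary step, $\delta_t\le e^{2\varepsilon}\delta_{t-1}+3\varepsilon$.
- At a failed attempt, both ends subtract the same mass, so $\delta_t=\delta_{t-1}/\pi_t(x_t)$.
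- At a successful attempt, $\delta_t=0$.

The factors $1/\pi_t(x_t)$ at failed attempts multiply to at most $2\Gamma$. Hence
$$\delta_t\le2\Gamma e^{2\eta}(2\rho+3\eta)\le9\tau.$$
The next argument rounded in Step 3 or Step 5 is then within $50\tau$ of the encoder's. By induction all roundings agree, and so $L'=L$.

For $t\le m$ we have $\sigma_t(x_t)=(M_t-\hat M_t)/(M_{t-1}-\hat M_{t-1})$, and for $t>m$ we have $\sigma_t(x_t)=M_t/M_{t-1}$. Together with (2), this gives $|\ln(\sigma'_t(x_t)/\sigma_t(x_t))|\le50\tau$ for $t\le2m$. For $t>2m$ the bound is $2\varepsilon$. Thus $G^-\subseteq G'\subseteq G^+$.

A cell of $A^-$ therefore leads the decoder to the true bit at every step. It never needs more than $L$ input bits, because $L_t\le L$ and a cell of $A^-$ with $a<N/2$ lies inside $J$.

Finally, each ordinary step adds at most $2\varepsilon$ to the error in $\ln M_t$, and a success removes that error. The floor in Step 5 adds $O(1/N)\le\eta$. ∎

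**Theorem 1.** *If $(D+1)b\le d$, then LASIC is an $(\varepsilon,d)$-streaming code. Each end uses one model call per token.*

*Proof.* We show by induction that after stage $k$ the decoder has the correct blocks, the address $a_k$, and a size within a factor $e^\rho$ of $s_k$. Ordinary outputs are longer than the flag by (3), and do not start with it by (E4). So escapes are recognized correctly.

In an escape, the block is either written directly or recovered by Lemma 3. The new state is given exactly.

Now consider an ordinary output. By (E1), (E3) and Lemma 3, the block is decoded correctly. Stage 1 is an escape, so by (E2) one of the last $T$ stages was an escape or a regular reset stage. That stage left a log-size error of at most $3\eta$, and each later stage added at most $3\eta$. The new error is thus at most $3\eta T=\rho$, which gives $B^-\subseteq B'\subseteq B^+$. By Lemma 2, the new address is $a_k$.

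Block $k$ is written once block $k+D$ is complete, so no token waits more than $(D+1)b$ steps. Only predictions along the true input are used. ∎

### 4.2 Compression Loss

**Lemma 4.** *Fix all coarse seeds and a regular stage $k$. Over its fine seed, the following hold.*

1. *$A^-$ is empty with probability $O(\varepsilon^2)$.*
2. *A fixed $a\in B^-$ lies on no firm edge with probability $O(m\tau\log N)$.*
3. *If the stage is not a reset stage, then fixed $a,\tilde a\in B^-$ satisfy $\psi_k(a)=\psi_k(\tilde a)$ with probability at least $10^{-4}$.*

*Proof.* By (2), $|J|\le1$. So there is an integer $a^*$ such that $J^*=J\cap[a^*,a^*+1)$ has length at least $|J|/2$.

Start from any one of the intervals $J$, $J^*$ and $[N/2,\lfloor se^{\pm\rho}\rfloor)$, and apply its tests in order, at the levels for $G^\pm$. Let $W_t$ be the surviving length after test $t$, and let $\bar W_t=\mathbb EW_t$.

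With the unperturbed size and levels, the means for $J$ and $[N/2,s)$ at time $t\ge m$ would be $\hat M_mM_t/M_m$ and $(M_m-\hat M_m)M_t/M_m$. These sum to $M_t$. For $t<m$, the second mean would be $M_t-\hat M_t$. The perturbations change each mean by a factor $e^{\pm O(m\tau)}$. Therefore (2) and clipping give
$$\bar W_t=\Omega(Nw_t)=\Omega(N\varepsilon w_{t-1}).$$

Test $t$ keeps or discards cells of length $2^{-L_{t-1}}$ independently. So $W_t/\bar W_t$ is a martingale, and its increment at step $t$ has variance at most $2^{-L_{t-1}}/\bar W_t$. By (3) and $b\le1/\varepsilon$,
$$\mathrm{Var}(W_b/\bar W_b)=O\bigl(b^3/(N\varepsilon)\bigr)=O(\varepsilon^4).$$
By Chebyshev's inequality, all of these lengths are within a factor $1\pm\varepsilon$ of their means, except with probability $O(\varepsilon^2)$. Condition on hash values for which this holds.

Each surviving set is a union of depth-$L$ cells and at most two partial cells. Thus $A^-$ is nonempty, which proves part 1. Moreover,
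$$|A^\pm|=e^{\pm O(m\tau)}s_k,\qquad|A^+|\ge(1-\varepsilon)2^LM_b-2\ge|B^-|.$$
So $\kappa=O(m\tau s_k)$, and Lemma 2 gives part 2.

In a non-reset stage $\tau=\rho$. The survivors from $J^*$ in $G^+$ have mean length at least $M_b/34$, so at least a fraction $1/40$ of $A^+$ has address $a^*$. By symmetry, the partners of distinct $a$ and $\tilde a$ in the matching of $(A^+,B^-)$ form a uniform pair of distinct cells. Both have address $a^*$ with probability at least $1/2000$. Subtracting the probability $O(m\rho\log N)$ that either edge is not firm proves part 3. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every alphabet, every $g\ge4$ and every $d\ge\Lambda^C$, there is an $(\varepsilon,d)$-streaming code that uses one model call per token and whose expected loss on each $g$-live input of $n$ tokens is at most*
$$\Lambda^C\Bigl(1+n\bigl(\varepsilon+\varepsilon^{3/4}d^{-1/4}\bigr)\Bigr).$$
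*The expectation is over the seed alone.*

*Proof.* We first show that each stage $k>1$ escapes with probability $\tilde O(\rho)$.

*Condition (E1).* Consider a reset stage and fix the $\hat p_t$. An attempt at $t$ fails with probability $\hat p_t(x_t)$, the reciprocal of its factor in $\Gamma$. Each possible number of failures therefore contributes at most 1 to $\mathbb E\Gamma$, so $\mathbb E\Gamma\le m+1$. By Markov's inequality, $m\tau>10^{-3}$ has probability $O(m^2\rho)$. At least $m/g$ steps are eligible for an attempt, so all attempts fail with probability at most $(1-1/(2g))^{m/g}\le\varepsilon$.

The argument and radius of each rounding are independent of its dither. The expected numbers of ambiguous roundings in Steps 1, 2, 3 and 5 are thus, respectively,
$$O(m^2\varepsilon),\qquad O(\eta\log b),\qquad r\cdot m\cdot O(m\rho/r),\qquad O(m\rho).$$
The leading factor $r$ in the third term is the probability of a reset stage. All four terms are $\tilde O(\rho)$.

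*Conditions (E2) and (E4).* Each fails with probability at most $\varepsilon$.

*Condition (E3).* Given the coarse seeds, the maps $\psi_j$ are independent. Also, $\psi_{j+1}$ takes values below $\lfloor s_je^{-\rho}\rfloor$, that is, in the set $B^-$ of stage $j$. By Lemma 4(2), the probability that stage $k$ is regular and $a_k$ lies on no firm edge is $O(m\log N)\,\mathbb E\tau=\tilde O(\rho)$.

It remains to compare $\psi_k(a_k)$ with $a_{k-1}$. These are the images of $\psi_{k+D}(0)$ and $0$ under the same map $\psi_k\circ\cdots\circ\psi_{k+D-1}$. By Lemma 4(3), each non-reset stage merges the two trajectories with conditional probability at least $10^{-4}$. The reset coins are independent and $r\le1/2$. So the images differ with probability at most $(1-10^{-4}/2)^D\le\varepsilon$.

Next we bound the length of an escape. Its list has $O(1)$ entries in expectation, each of $O(\log N)$ bits. By Lemma 4(1), the direct form contributes $O(\varepsilon^2b)$ bits in expectation. The description has its own seed, so even conditioned on escaping, the expected length is at most $-\log w_b+O(\log N)$. By (3), we may charge every stage its value of $L$, and every escape a further $O(\log N)$ bits.

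By Step 5, the value of $L$ in stage $k$ satisfies
$$L\le-\log w_b+\log\frac{s_k}{s_{k-1}}-\sum_t\log\frac{\pi_t(x_t)}{p_t(x_t)}+O(1/N).$$
The size terms telescope to at most 3. Only attempts contribute to the sum. At an attempt, $\pi_t(x_t)/p_t(x_t)$ equals either
$$e^\xi\qquad\text{or}\qquad1-\frac{p_t(1-c_t)}{p_t(c_t)}\,(e^\xi-1),$$
where $\xi$ is conditionally uniform on $(-r/2,r/2]$. In both cases the expected logarithm is $O(g^2r^2)$ in absolute value. A stage has at most $rm$ attempts in expectation, so the sum costs $\tilde O(r^3)$ per stage.

The expected loss is therefore $\tilde O(1)$ for the first stage and $\tilde O(r^3)$ for each later one, plus $O(\varepsilon)$ per token bit for clipping. There are at most $n\ell/b$ stages, and $r^3/b=\varepsilon^{3/4}b^{-1/4}$. Take
$$b=\bigl\lfloor\min\{d/(D+1),\ \Lambda^{-C_0}/\varepsilon\}\bigr\rfloor.$$
If $b\ge2m$, the theorem follows from these bounds and Theorem 1. Otherwise, as $d\ge\Lambda^C$, we must have $\varepsilon\ge\Lambda^{-C_0}/(2m)$. Writing the longforms directly then meets the stated bound. ∎

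## 5 A Lower Bound for All Streaming Codes

Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1]$. Token $i$ is binary, has logits $(0,\theta_i)$ in every context, and is drawn from the corresponding prediction. All probabilities lie in $[1/4,3/4]$. The predictions depend only on position, so calling the model on other contexts of the same lengths would not help a code.

**Theorem 3.** *There is an absolute constant $c>0$ such that for $1\le d\le1/\varepsilon$, every $(\varepsilon,d)$-streaming code satisfies, on this source,*
$$\liminf_{n\to\infty}\frac1n\,\mathbb E\Bigl[|Y_n|-\log\frac1{p(\mathbf x^n)}\Bigr]\ge c\,\varepsilon^{3/4}d^{-1/4}.$$

The idea is to raise one logit by $r$. Texts with a 1 at that position become more likely, while the output of an efficient code must remain nearly uniform. The delay constraint then forces the code to move a fraction of order $r$ of these texts to different bitstrings every $O(d)$ steps. After $O(d/r)$ steps most of them have moved, and Lemma 1 charges for this sensitivity.

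Fix the seed, since all bounds will be uniform in it. Put
$$r=(\varepsilon d)^{1/4}/4\le1/4,\qquad K=\lceil32/r\rceil .$$

### 5.1 Cutting the Bitstream

Fix $\theta$ and group the tokens into blocks of length $d$. Write $x_{\le k}$ for the first $k$ blocks of a text $x$, and $P$ for the law of the text.

Let $\mathcal C_k$ be the set of prefix-minimal strings among all possible values of $Y_{(k+1)d}$. Let $Z_k(x)$ be the element of $\mathcal C_k$ that is a prefix of $Y_{(k+1)d}(x)$. Every element of $\mathcal C_{k+1}$ has a prefix in $\mathcal C_k$, so $Z_k\preceq Z_{k+1}$.

By Definition 1, $Z_k(x)$ is determined by $x_{\le k+1}$ and determines $x_{\le k}$. Writing $P_k$ for the law of $Z_k$, we obtain
$$p(x_{\le k+1})\le P_k(Z_k(x))\le p(x_{\le k}).\tag{4}$$

Let $\Phi_k(\theta)=\mathbb E\ln\bigl(2^{|Z_k|}P_k(Z_k)\bigr)$. By Kraft's inequality and the nonnegativity of relative entropy, $\Phi_k$ is nonnegative and nondecreasing in $k$. For $k=\lfloor n/d\rfloor-1$, the string $Z_k$ is a prefix of $Y_n$ and determines all but at most $2d$ of the first $n$ tokens. Hence
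$$\mathbb E[\text{loss on }\mathbf x^n\mid\theta]\ge\Phi_k(\theta)\log e-2d.\tag{5}$$

Fix a window from level $k_0$ to level $k_1=k_0+4K+1$. Let $Q$ be the law of an infinite string $U$ consisting of $Z_{k_0}$ followed by fair bits. It depends only on the coordinates of $\theta$ in the first $k_0+1$ blocks. Put $Q(z)=Q(z\preceq U)$ and $\mu(z)=P(z\preceq Z_{k_1})$. Then $\mu=P_k$ on $\mathcal C_k$ for $k\le k_1$, and
$$\Delta(\theta):=\Phi_{k_1}(\theta)-\Phi_{k_0}(\theta)=\sum_{z\in\mathcal C_{k_1}}\mu(z)\ln\frac{\mu(z)}{Q(z)}.$$

Call $U$ *valid* if it has a prefix in $\mathcal C_{k_1}$. Its *label* is then the text $x_{\le k_1}$ determined by that prefix. Call a valid $U$ *good* if $|\ln(\mu(z)/Q(z))|\le r/16$ for every prefix $z$ of $U$ from its prefix in $\mathcal C_{k_0}$ to its prefix in $\mathcal C_{k_1}$, inclusive.

**Lemma 5.** *$Q(\text{not valid})\le\Delta$ and $Q(\text{not good})\le2^{12}\Delta/r^2$.*

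*Proof.* Jensen's inequality gives $\Delta\ge-\ln Q(\text{valid})$, which proves the first claim.

For the second, read $U$ onward from $Z_{k_0}$. Stop at the first prefix that lies in $\mathcal C_{k_1}$ or violates the bound, counting $\mu(z)=0$ as a violation. The stopping strings form a finite prefix-free set of total mass 1 under both $\mu$ and $Q$. Each element of $\mathcal C_{k_1}$ extends exactly one of them. By the log-sum inequality and the Hellinger lower bound on relative entropy,
$$\Delta\ge\sum_{z\text{ stopping}}\bigl(\sqrt{\mu(z)}-\sqrt{Q(z)}\bigr)^2\ge(1-e^{-r/32})^2\,Q(\text{not good}).$$
Finally, $1-e^{-r/32}\ge r/64$. ∎

### 5.2 Efficient Streaming Codes Are Sensitive

Let $i$ be a position in blocks $k_0+2,\dots,k_0+K+1$ with $\theta_i\le1-r$. Primes now refer to $\theta'=\theta+re_i$. Note that $\mathcal C'_{k_0}=\mathcal C_{k_0}$ and $Q'=Q$.

**Lemma 6.** *The $Q$-probability that $U$ is valid for both $\theta$ and $\theta'$, with different labels, is at least*
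$$0.4-\sqrt{\Delta/2}-2^{12}(\Delta+\Delta')/r^2.$$

*Proof.* On texts with $x(i)=1$ we have $e^{r/4}\le p'/p\le e^r$. Consider the $K$ checkpoints $k=k_0+K+1,\ k_0+K+4,\ \dots,\ k_1-3$. For each, let $E_k$ be the set of texts satisfying
$$x(i)=1,\qquad\mu'(Z_k(x))\le e^{r/8}\mu(Z_k(x)),\qquad Z_k(x)\preceq Z'_{k+2}(x).$$
For any value $z$ that $Z_k$ takes on $E_k$,
$$P(E_k,\ Z_k=z)\le e^{-r/4}P'(E_k,\ Z_k=z)\le e^{-r/4}\mu'(z)\le e^{-r/8}\mu(z).$$
Thus $P(E_k\mid Z_k)\le e^{-r/8}$. The event $E_k$ is determined by $x_{\le k+3}$, and hence by $Z_{k+3}$. Conditioning at successive checkpoints gives
$$P\Bigl(\bigcap_kE_k\Bigr)\le e^{-rK/8}\le e^{-4}.\tag{6}$$

Now suppose that $U$ is good for both $\theta$ and $\theta'$, with the same label $x$, and that $x(i)=1$. We claim that $x$ lies in every $E_k$. Since $k+3\le k_1$, the label determines both $Z_k(x)$ and $Z'_{k+2}(x)$, and both are prefixes of $U$. By goodness and (4),
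$$Q(Z'_{k+2})\le e^{r/16}p'(x_{\le k+2})\le\tfrac34e^{17r/16}p(x_{\le k+1})\le\tfrac34e^{9r/8}Q(Z_k)<Q(Z_k),$$
where the last step uses $r\le1/4$. Therefore $Z_k\preceq Z'_{k+2}$. Both goodness conditions now apply to the prefix $Z_k$, and they give $\mu'(Z_k)\le e^{r/8}\mu(Z_k)$. This proves the claim.

By (6) and goodness at level $k_1$, such strings $U$ have $Q$-probability at most $e^{r/16-4}<0.1$. On the other hand, $P(x(i)=1)\ge1/2$. By Pinsker's inequality, $U$ is valid for $\theta$ with a label having $x(i)=1$ with $Q$-probability at least $1/2-\sqrt{\Delta/2}$. Subtract $0.1$, and use Lemma 5 to discard the strings that fail to be good for $\theta$ or for $\theta'$. ∎

*Proof of Theorem 3.* Let $\bar\Delta=\mathbb E_\theta\Delta$, and suppose that $\bar\Delta\le2^{-18}r^2$.

For each of the $Kd$ positions $i$ above, let $S_i$ be the probability, over $\theta$ and $U$, that $\theta_i\le1-r$ and the event of Lemma 6 occurs. Integrating that lemma gives
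$$S_i\ge0.3-\sqrt{\bar\Delta/2}-2^{13}\bar\Delta/r^2\ge1/4.$$

Now fix $U$ and the first $k_0+1$ blocks of $\theta$. The coordinates in blocks $k_0+2,\dots,k_1+1$ are still independent and uniform. Let $\Omega$ be the set of their values for which $U$ is valid. Two points of $\Omega$ within distance $\varepsilon$ give the same label, because a decoder holding one of them must be correct for both. Apply Lemma 1, average, and use Lemma 5 to get
$$\frac{Kd}4\le\sum_iS_i\le\frac r\varepsilon\,\bar\Delta.$$
Hence $\bar\Delta\ge8\varepsilon d/r^2=2048r^2$, a contradiction.

So $\mathbb E_\theta\Phi_k$ grows by more than $2^{-18}r^2$ in every window. A window spans $(4K+1)d\le130d/r$ tokens. By (5), the expected loss is at least $\Omega(nr^3/d)-O(d)$, and $r^3/d=\varepsilon^{3/4}d^{-1/4}/64$. ∎

Let $R(\varepsilon,d)$ be the least asymptotic expected loss per token that an $(\varepsilon,d)$-streaming code can guarantee for all binary models with predictions in $[1/4,3/4]$, on text drawn from the model. Every such input is 4-live, so Theorems 2 and 3 combine as follows.

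**Corollary 1.** *There are absolute constants $c,C>0$ such that, whenever $\log^C(1/\varepsilon)\le d\le1/\varepsilon$,*
$$c\,\varepsilon^{3/4}d^{-1/4}\ \le\ R(\varepsilon,d)\ \le\ \varepsilon^{3/4}d^{-1/4}\log^C(1/\varepsilon).$$

## 6 Future Work

LASIC uses public randomness and exact real arithmetic, and it handles on the order of $\varepsilon^{-8}$ cells per stage. Replacing its hashes and greedy matchings by structured maps might give a practical code with the same exponent. It might also remove some of the logarithmic gap in Corollary 1.

Our results concern worst-case delay and worst-case mismatch. With independent, mean-zero logit errors, the error in the size would grow like a random walk. Repeating the informal balance of Section 3 then suggests a loss of $\varepsilon^{6/7}d^{-4/7}$ for codes that are allowed rare failures. We have proved neither direction of this.

## A Appendix: Proof of Lemma 2

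Consider two instances $(A_1,B_1)$ and $(A_2,B_2)$ with $A_1\subseteq A_2$ and $B_1\supseteq B_2$. Run both along one scan of $A^+\times B^+$, treating absent vertices as not free. We claim that three statements hold throughout.

- Every left vertex that is free in run 1 is free in run 2.
- Every right vertex that is free in run 2 is free in run 1.
- The number of vertices that are free in exactly one run is constant.

An edge accepted by both runs, or by neither, preserves all three. Suppose only run 1 accepts an edge. Its left end was free in both runs, so its right end was free only in run 1. Afterwards its left end is free only in run 2, and its right end is free in neither. This also preserves all three statements. The remaining case is symmetric.

When a firm edge is scanned, its left end is free for $(A^-,B^+)$ and its right end is free for $(A^+,B^-)$. By the claim, both ends are free for every intermediate $(A,B)$, so the edge is accepted there. This proves part 1.

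For part 2, let run 1 be $(A^-,B^+)$ and run 2 be $(A^+,B^-)$. Since $|A^+|\ge|B^-|$, run 2 eventually matches all of $B^-$. Whenever it has $j$ free right vertices, it has at least $j$ free left vertices. At most $\kappa$ of these left vertices are not free in run 1.

No edge between two free vertices of run 2 has yet been scanned. So, given the scan so far and given that run 2 accepts the next edge, the left end of that edge is uniform among the free left vertices of run 2. The edge is firm if this end is also free in run 1. It therefore fails to be firm with probability at most $\kappa/j$.

Summing over $j=1,\dots,|B^-|$, the expected number of elements of $B^-$ on no firm edge is at most $\kappa(1+\ln|B^-|)$. All elements of $B^-$ play symmetric roles, so dividing by $|B^-|$ proves part 2. ∎
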